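# Necessary and Sufficient Conditions for Bounding Stochastic Programs with Expected Value Constraints and Random Technology Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data process bounds another one from above if its optimal value is at least as large in every convex multistage stochastic program (MSP) of a given class. We characterize this relation for bounded processes over a finite horizon. Costs are concave in the random parameters, while constraints are jointly convex in the decisions, the random parameters, and the products generated by random technology matrices. If expected value constraints are admitted, the relation holds exactly when the processes have a bicausal coupling with three martingale properties. If only almost sure constraints are admitted, "bicausal" is replaced by "causal". In particular, sufficient conditions due to Kuhn are necessary.

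We then determine when finite scenario trees provide such bounds. For this part, the data must be continuous non-anticipative functions of independent noises with compact connected supports, and the conditional distributions of the technology parameters must charge no hyperplane. For almost sure constraints, upper and lower bounding trees then always exist. For expected value constraints, they exist if and only if the technology parameters have deterministic conditional means. Whenever the trees exist, they can be chosen so that both bounds converge for every strictly feasible MSP of the class.

**Key words.** stochastic programming, bounds, expected value constraints, technology matrices, causal couplings, nested distance

## 1 Introduction

Numerical methods for multistage stochastic programs (MSPs) usually replace the data process by a finite scenario tree. Bounding approximations choose the tree so that the sign of the resulting error is known in advance. They descend from the inequalities of Jensen and Edmundson–Madansky [11] and were extended to saddle functions and to several stages in [4, 5, 7, 12]. Their attraction is that one tree can serve a whole class of models.

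Kuhn [8, 9] showed that such bounds follow from four conditions on a coupling of the original and the approximate process. In [9] he proved convergence for models with expected value constraints, assuming that the data are linear functions of independent noise. That article closes by raising the possibility of an extension to stochastic technology matrices. These matrices multiply past decisions by new random parameters, as returns do in a portfolio model. If they are serially dependent, the cost-to-go functions generally lose their saddle structure.

Sufficient conditions cannot tell whether such a difficulty lies in the method or in the problem. We therefore ask exactly when one process bounds another, and exactly when a finite tree can do so. There are three results.

1. For arbitrary bounded processes, Kuhn's four conditions and one condition on the technology parameters are necessary and sufficient for a bound valid in all models of Section 2 (Theorem 3.3). If only almost sure constraints are admitted, precisely one of these conditions disappears.
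2. For models with Lipschitz costs and data-free constraint functions, the worst-case approximation error equals the nested distance. Without expected value constraints it equals the causal transport distance (Theorem 4.1).
3. Let the data be continuous non-anticipative functions of independent noises with compact connected supports, and let the technology parameters be nondegenerate. Then convergent bounding trees always exist for models with almost sure constraints. With expected value constraints, bounding trees exist if and only if the technology parameters have deterministic conditional means, and then convergent ones exist (Theorem 6.3). Convergence of the upper bounds requires strict feasibility, but relatively complete recourse is not needed.

The first result belongs to the family of theorems of Blackwell [3] and Strassen [15]; see [6] for sequential experiments. Yang and Yang [16] show that couplings of Strassen's type correspond to cones of test functions that are closed under minima. Saddle functions do not form such a cone, and our couplings are constrained in both directions. The description of causality by linear constraints and the associated duality are taken from causal transport [2]. The upper estimate in the second result is essentially due to Pflug and Pichler [13].

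Sufficiency in the first result is Kuhn's argument. Kuhn, Parpas, and Rustem [10] carried the coupling method over to portfolio models, and we claim no novelty for serially independent technology matrices. Our trees combine barycentric rounding [5, 11] with a splitting of conditional distributions in the spirit of Aumann and Maschler [1]. To our knowledge, the multistage converse and the existence theorem for serially dependent technology matrices are new.

Section 2 specifies the models, and Sections 3 and 4 prove the first two results. The trees are constructed in Section 5 and shown to converge in Section 6. Section 7 contains examples, and Section 8 concludes.

## 2 Problem Formulation

**Definition 2.1 (Data Process).** A data process consists of a product $\Omega=\Omega_1\times\dots\times\Omega_T$ of compact metric spaces, a Borel probability $P$ on $\Omega$, and a bounded Borel random vector $\zeta=(\eta,\xi,\alpha)$, where $\alpha=(\alpha_2,\dots,\alpha_T)$. It is called a *tree* if $\Omega$ is finite.

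We denote the whole process by $\zeta$. The history $\omega^t=(\omega_1,\dots,\omega_t)$ ranges over $\Omega^t$ and generates the σ-algebra $\mathcal F^t$. We put $\mathcal F=\mathcal F^T$. The setting of [9] is obtained by omitting $\alpha$ and letting $\omega_t$ be the data observed at stage $t$.

A policy is a process $x=(x_1,\dots,x_T)$ such that $x_t$ is $\mathcal F^t$-measurable with values in a set $X_t$. Let $X(\mathbb F)$ be the set of policies, and write $x^t=(x_1,\dots,x_t)$. The technology parameters act through the products

$$B(x,\alpha)=\big(\alpha_t\,(x^{t-1})^\top\big)_{t=2}^T .$$

We study the problem

$$
\begin{aligned}
\underset{x\in X(\mathbb F)}{\text{minimize}}\quad& \mathrm E\,c(x,\eta)\\
\text{s.t.}\quad& \mathrm E\big(f_t(x,\xi,B(x,\alpha))\,\big|\,\mathcal F^t\big)\le 0\quad\text{a.s.},\quad t=1,\dots,T.
\end{aligned}
\tag{$\mathcal P(\zeta)$}
$$

A *model* is a choice of sets $X_t$, a real function $c$, and vector-valued functions $f_t$, of any finite dimensions, with the following properties:

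- **(C1)** $c$ is continuous, convex in $x$, and concave in $\eta$;
- **(C2)** each component of $f_t$ is continuous and jointly convex in its three arguments;
- **(C3)** each $X_t$ is nonempty, convex, and compact.

The functions are defined for $x\in X_1\times\dots\times X_T$ and all real values of their other arguments. Infeasible problems have value $+\infty$.

A model is *standard* if $f_t$ is absent for $t<T$, so that all its constraints are almost sure constraints. It is *linear* if the $X_t$ are polytopes, $c$ is biaffine, and the $f_t$ are affine. It is *strictly feasible* for $\zeta$ if $\mathcal P(\zeta)$ remains feasible when all right-hand sides are replaced by some negative constant.

**Definition 2.2.** Let $\zeta$ and $\zeta'$ be data processes of equal dimensions. We write $\zeta\preceq\zeta'$ if $\inf\mathcal P(\zeta)\le\inf\mathcal P(\zeta')$ for all models. We write $\zeta\preceq_0\zeta'$ if this inequality holds for all standard models.

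## 3 Lagrangian Characterization

Objects belonging to $\zeta'$ carry a prime. A *coupling* is a probability $\pi$ on $\Omega\times\Omega'$ with marginals $P$ and $P'$. Consider the following conditions, understood almost surely and for all relevant $t$:

- **(K1)** $\mathrm E(g'|\mathcal F)$ is $\mathcal F^t$-measurable for every bounded $\mathcal F'^{\,t}$-measurable $g'$;
- **(K2)** $\mathrm E(g|\mathcal F')$ is $\mathcal F'^{\,t}$-measurable for every bounded $\mathcal F^t$-measurable $g$;
- **(K3)** $\mathrm E(\xi'|\mathcal F)=\xi$;
- **(K4)** $\mathrm E(\eta|\mathcal F')=\eta'$;
- **(K5)** $\mathrm E(\alpha_t'|\mathcal F\vee\mathcal F'^{\,t-1})=\alpha_t$.

Condition (K1) says that $\mathcal F'^{\,t}$ and $\mathcal F$ are conditionally independent given $\mathcal F^t$. Such a coupling is called *causal*, and it is *bicausal* if (K2) holds as well. Conditions (K1)–(K4) are (4.2a)–(4.2d) of [9], required for all decision spaces.

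**Lemma 3.1.** *If some coupling satisfies (K1)–(K5), then $\zeta\preceq\zeta'$. If some coupling satisfies (K1) and (K3)–(K5), then $\zeta\preceq_0\zeta'$.*

*Proof.* Let $x'$ be feasible in $\mathcal P(\zeta')$. By (K1), $x=\mathrm E(x'|\mathcal F)$ is a policy for $\zeta$. Conditioning first on $\mathcal F\vee\mathcal F'^{\,t-1}$, we obtain from (K5) that $\mathrm E(B(x',\alpha')|\mathcal F)=B(x,\alpha)$. Jensen's inequality and (K3) give

$$f_t(x,\xi,B(x,\alpha))\le \mathrm E(f_t'|\mathcal F),\qquad f_t':=f_t(x',\xi',B(x',\alpha')).$$

For bounded $\mathcal F^t$-measurable $y\ge0$, condition (K2) yields

$$\mathrm E(y\cdot f_t')=\mathrm E\big(\mathrm E(y|\mathcal F')\cdot f_t'\big)\le0 .$$

For $t=T$ this holds without (K2). Hence $x$ is feasible. Two further applications of Jensen's inequality, the second using (K4), show that $\mathrm E\,c(x,\eta)\le \mathrm E\,c(x',\eta)\le \mathrm E\,c(x',\eta')$. ∎

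For the converse we treat (K1)–(K5) as linear constraints on $\pi$. If they are inconsistent, their Lagrange multipliers can be assembled into a model that violates the bound. Let $\mathcal S$ be the linear span of the products $g(\omega)g'(\omega')$ of bounded Borel functions.

**Lemma 3.2.** *Let $\mathcal L\subset\mathcal S$ be a linear subspace, $d$ a uniform limit of elements of $\mathcal S$, and $\gamma\in\mathbb R$. Suppose that $\mathrm E_\pi d>\gamma$ for every coupling that annihilates $\mathcal L$. Then there are $L\in\mathcal L$ and bounded Borel functions $\psi,\psi'$ such that*

$$\psi(\omega)-\psi'(\omega')\le (d+L)(\omega,\omega')\ \text{ everywhere},\qquad \mathrm E\psi-\mathrm E\psi'>\gamma. \tag{3.1}$$

*Proof.* The couplings form a convex weakly compact set. On this set $\pi\mapsto\mathrm E_\pi(gg')$ is continuous. Indeed, $g$ and $g'$ can be approximated in $L^1$ by continuous functions with the same bounds, and the error is uniform in $\pi$ because the marginals are fixed.

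The minimax theorem [14] applies to separately continuous biaffine functions on two convex sets, one of which is compact. It gives

$$\sup_{L\in\mathcal L}\min_\pi \mathrm E_\pi(d+L)=\min_\pi\sup_{L\in\mathcal L}\mathrm E_\pi(d+L)>\gamma,$$

where the value $+\infty$ is allowed. Choose $L$ with $\min_\pi\mathrm E_\pi(d+L)>\gamma$.

Approximate $d+L$ uniformly from below by a function that is constant on the rectangles formed by two finite Borel partitions. If the approximation is close enough, the minimum still exceeds $\gamma$. It is now the value of a finite transportation problem, and an optimal dual solution provides $\psi$ and $\psi'$. ∎

**Theorem 3.3.** *For any two data processes of equal dimensions, the following are equivalent:*

1. *$\zeta\preceq\zeta'$;*
2. *$\inf\mathcal P(\zeta)\le\inf\mathcal P(\zeta')$ for all linear models that are strictly feasible for both processes;*
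3. *some coupling satisfies (K1)–(K5).*

*The same equivalence holds for $\preceq_0$ if statement 2 is restricted to standard models and (K2) is omitted from statement 3.*

*Proof.* By Lemma 3.1 it suffices to show that statement 2 fails whenever statement 3 fails.

*Multipliers.* Let $\mathcal L$ consist of the functions

$$L=\lambda\cdot z'+y\cdot\mu'+p\cdot(\xi-\xi')+q'\cdot(\eta-\eta')+r\cdot\big(B(z',\alpha)-B(z',\alpha')\big). \tag{3.2}$$

Here $\lambda,y,p,r$ are bounded Borel functions on $\Omega$, and $z',\mu',q'$ are bounded Borel functions on $\Omega'$. The processes $\lambda,z',y,\mu'$ are indexed by $t<T$ and have arbitrary matching dimensions. We require that $z'$ and $y$ be adapted and that

$$\mathrm E(\lambda_t|\mathcal F^t)=0,\qquad \mathrm E(\mu_t'|\mathcal F'^{\,t})=0.$$

Concatenation of components shows that $\mathcal L$ is a linear space. The five terms of (3.2) test (K1)–(K5), respectively, so a coupling annihilates $\mathcal L$ exactly when it satisfies these conditions. If there is no such coupling, Lemma 3.2 yields (3.1) with $d=0$ and $\gamma=1$.

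Put $\kappa'=\psi'-q'\cdot\eta'$ and $w'=(z',\mu',q',\kappa',\xi',B(z',\alpha'))$. For each $\omega$ define an affine function of the vector $w=(z,\mu,q,\kappa,u,b)$ by

$$A_\omega(w)=\lambda\cdot z+y\cdot\mu+p\cdot(\xi-u)+q\cdot\eta+\kappa+r\cdot(B(z,\alpha)-b)-\psi,$$

where $\lambda,y,p,r,\psi$ and the data are evaluated at $\omega$. By (3.1),

$$A_\omega(w'(\omega'))=L+\psi'-\psi\ge0\quad\text{for all }\omega,\omega'.$$

The gradients of the $A_\omega$ are bounded in the 1-norm by some $M>0$. Take a grid of mesh $1/M$, and let $K$ be the convex hull of the finitely many grid cubes that meet the range of $w'$. Then $K$ is a polytope on which $A_\omega\ge-1$. With distances measured in the maximum norm, it follows that

$$A_\omega(w)\ge-1-M\operatorname{dist}(w,K)\quad\text{for all }\omega,w. \tag{3.3}$$

*The separating model.* Choose $z_t$ and a scalar $s_t$ at each stage $t<T$, and choose $\mu,q,\kappa,s_T$ at stage $T$. Consider

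$$
\begin{aligned}
\text{minimize}\quad&\mathrm E\Big(\kappa+q\cdot\eta+M\sum_{t=1}^T s_t\Big)\\
\text{s.t.}\quad&\operatorname{dist}\big((z,\mu,q,\kappa,\xi,B(z,\alpha)),K\big)\le s_T,\\
&\mathrm E(\pm\mu_t-s_t\mathbf 1\,|\,\mathcal F^t)\le0,\qquad t<T.
\end{aligned}
$$

Restrict $z,\mu,q,\kappa$ to boxes containing the ranges of their primed counterparts. Restrict $s_t$ to $[0,\bar s]$, where $\bar s$ is so large that setting all $s_t=\bar s$ gives strict feasibility for both processes. The distance to $K$ is a maximum of finitely many affine functions, so the model is linear.

Under $\zeta'$, the policy $(z',\mu',q',\kappa')$ with $s=0$ is feasible and costs $\mathrm E\psi'$. Under $\zeta$, any feasible policy satisfies, by (3.3),

$$\kappa+q\cdot\eta+Ms_T\ge\psi-1-\lambda\cdot z-y\cdot\mu .$$

Non-anticipativity gives $\mathrm E(\lambda\cdot z)=0$, and the expected value constraints give $\mathrm E(y_t\cdot\mu_t)\le M\,\mathrm Es_t$. Therefore

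$$\inf\mathcal P(\zeta)\ge\mathrm E\psi-1>\mathrm E\psi'\ge\inf\mathcal P(\zeta').$$

If (K2) is not imposed, delete $y,\mu',\mu$ and $s_1,\dots,s_{T-1}$ throughout. The separating model is then standard. ∎

For two trees, (K1)–(K5) are polynomially many linear equations in the $|\Omega||\Omega'|$ entries of $\pi$. Thus, for rational input, linear programming decides in polynomial time whether one tree bounds another.

## 4 A Posteriori Error Estimate

The same multipliers determine the largest error that a given approximation can cause. Fix a norm on the data space. In this section only, we consider *Lipschitz models*. Their cost $c(x,\zeta)$ is continuous, convex in $x$, and 1-Lipschitz in $\zeta$. Their constraint functions depend only on $x$, and (C2) and (C3) hold. We also require feasibility. This does not depend on the process, since the mean of a feasible policy is a feasible constant policy.

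**Theorem 4.1.** *For any two data processes of equal dimensions,*

$$\sup\big\{\inf\mathcal P(\zeta)-\inf\mathcal P(\zeta')\big\}=\min\big\{\mathrm E_\pi\|\zeta-\zeta'\| : \pi\text{ bicausal}\big\},$$

*where the supremum is over all Lipschitz models. For standard Lipschitz models the identity holds with "causal" in place of "bicausal".*

*Proof.* The admissible couplings form a compact set containing $P\otimes P'$, so the minimum is attained. The transfer $x=\mathrm E(x'|\mathcal F)$ preserves feasibility as in Lemma 3.1, and

$$\mathrm E\,c(x,\zeta)\le\mathrm E\,c(x',\zeta)\le\mathrm E\,c(x',\zeta')+\mathrm E\|\zeta-\zeta'\|.$$

Conversely, let $\gamma$ be smaller than the minimum. By the Weierstrass approximation theorem, $d=\|\zeta-\zeta'\|$ is a uniform limit of elements of $\mathcal S$. Apply Lemma 3.2 to the functions $L=\lambda\cdot z'+y\cdot\mu'$ from (3.2). Take decisions $z,\mu$ in boxes as before, impose $\mathrm E(\mu_t|\mathcal F^t)=0$ for $t<T$, and define

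$$c(z,\mu;u)=\sup_{\omega}\big\{\psi(\omega)-\lambda(\omega)\cdot z-y(\omega)\cdot\mu-\|u-\zeta(\omega)\|\big\}.$$

This is a Lipschitz model. By (3.1), $c(z',\mu';\zeta')\le\psi'$. On the other hand $c(z,\mu;\zeta)\ge\psi-\lambda\cdot z-y\cdot\mu$, and the right-hand side has mean $\mathrm E\psi$ under every feasible policy for $\zeta$. The optimal values thus differ by more than $\gamma$. For standard models, delete $y,\mu'$, and $\mu$. ∎

The bicausal minimum is the nested distance of [13]. The theorem shows that its error estimate is sharp for every pair of processes once expected value constraints are admitted.

## 5 Discretization

In this section and the next, we impose the following conditions:

- **(A1)** $P=P_1\otimes\dots\otimes P_T$, and each $\Omega_t$ is connected and equals the support of $P_t$;
- **(A2)** $\eta=(\eta_t)$ and $\xi=(\xi_t)$, and $\zeta_t=(\eta_t,\xi_t,\alpha_t)$ is a continuous function of $\omega^t$, with $\alpha_1$ absent;
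- **(A3)** for $t\ge2$ and every $\omega^{t-1}$, the distribution of $\alpha_t(\omega^{t-1},\cdot)$ under $P_t$ charges no affine hyperplane.

Condition (A3) is void when there are no technology parameters. The property that decides the existence of bounding trees is

- **(M)** $\mathrm E(\alpha_t|\mathcal F^{t-1})$ is deterministic for each $t\ge2$.

**Lemma 5.1.** *Assume (A1) and (A2). If a tree $\zeta'$ satisfies $\zeta\preceq\zeta'$ or $\zeta'\preceq\zeta$, then (M) holds.*

*Proof.* Take the coupling from Theorem 3.3. By (K5), $\alpha_t$ and $\alpha_t'$ have the same conditional mean given $\mathcal F^{t-1}\vee\mathcal F'^{\,t-1}$. By bicausality this means that

$$\mathrm E(\alpha_t|\mathcal F^{t-1})=\mathrm E(\alpha_t'|\mathcal F'^{\,t-1})\quad\text{a.s.}$$

The continuous function $\int\alpha_t(\cdot,\omega_t)P_t(d\omega_t)$ therefore takes values in a finite set almost surely. By full support it does so everywhere, and by connectedness it is constant. ∎

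We now construct four kinds of trees by one procedure. First, part of the data is rounded at random to the vertices of small simplices. The resulting transition probabilities and conditional means still vary with the exact history. We remove this variation by splitting each transition into finitely many transitions for which these quantities are fixed.

Fix $\varepsilon\in(0,1/2)$ and measure data in the maximum norm. The table lists the four cases and the rounded part $\rho_t$ of the data. Its last two columns are explained below. In cases U and L we assume (M).

| Case | Aim | $\rho_t$ | $\Phi_j$ | $H$ |
|---|---|---|---|---|
| U₀ | $\zeta\preceq_0\zeta'$ | $(\xi_t,\alpha_t)$ | $0$ | $\{0\}$ |
| U | $\zeta\preceq\zeta'$ | $(\xi_t,\alpha_t)$ | $e_j$ | affine functions of $\alpha^{(j)}$ |
| L₀ | $\zeta'\preceq_0\zeta$ | $\eta_t$ | $e_j\otimes(1,\alpha_t)$ | $\{0\}$ |
| L | $\zeta'\preceq\zeta$ | $\eta_t$ | $e_j\otimes(1,\alpha_t)$ | constants |

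By backward induction on $t$, we attach to every $h\in\Omega^t$ an open neighbourhood $U_h\subset\Omega^t$, a continuous vector-valued map $m_h$ on $U_h$, and simplices $S_h$ and $R_h$ such that:

- $\zeta_t$ varies by at most $\varepsilon$ on $U_h$;
- $S_h$ is full-dimensional, has diameter at most $\varepsilon$, and contains $\rho_t(U_h)$ in its interior;
- $R_h$ contains $m_h(U_h)$ in its relative interior.

For vertices $\sigma$ of $S_h$ and $\tau$ of $R_h$, let $\beta_\sigma(k)$ and $\gamma_\tau(k)$ be the barycentric coordinates of $\rho_t(k)$ and $m_h(k)$. They are positive continuous functions of $k\in U_h$. For $t=T$ take $m_h=0$ and $R_h=\{0\}$, and obtain $S_h$ and $U_h$ from continuity.

Suppose the objects of stage $t$ are given, and fix $h\in\Omega^{t-1}$. By compactness there are finitely many points $a\in\Omega_t$, open sets $O_a$ covering $\Omega_t$, and an open neighbourhood $V$ of $h$ with $V\times O_a\subset U_{(h,a)}$. Choose a continuous partition of unity $(\chi_a)$ subordinate to this cover, and discard members that vanish identically.

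A *label* at $h$ is a triple $j=(a,\sigma,\tau)$, where $\sigma$ and $\tau$ are vertices of $S_{(h,a)}$ and $R_{(h,a)}$. Its weight is

$$w_j(k,\omega_t)=\chi_a(\omega_t)\,\beta_\sigma(k,\omega_t)\,\gamma_\tau(k,\omega_t),\qquad k\in V,$$

understood as zero for $\omega_t\notin O_a$. The weights are continuous and sum to one, and $w_j>0$ exactly where $\chi_a>0$. For $t=1$, where $h$ is the empty history, the induction ends here.

Let $t\ge2$. In the table, $e_j$ is the unit vector indexed by $j$, and $\alpha^{(j)}$ is the $\alpha$-part of the vertex $\sigma$ in $j$. Thus $\Phi_j$ is a vector depending on $(k,\omega_t)$, and $H$ is a space of real functions of $j$.

For fixed $(k,\omega_t)$, fit each component of $j\mapsto\Phi_j$ by an element of $H$, using least squares with the weights $w_j$. Denote the residual by $\tilde\Phi_j$. The fit is unique and continuous in $(k,\omega_t)$. In case U this holds because the points $\alpha^{(j)}$ belonging to any single $a$ affinely span the $\alpha$-space. Define

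$$m_h(k)=\int\sum_jw_j\Phi_j\,dP_t,\qquad
\Gamma(k)=\int\sum_jw_j\tilde\Phi_j\tilde\Phi_j^\top dP_t=\int\sum_jw_j\Phi_j\tilde\Phi_j^\top dP_t .$$

Both are continuous on $V$. The next lemma shows that reweighting can offset every variation of $m_h$.

**Lemma 5.2.** *In each of the four cases, the kernel $N$ of $\Gamma(k)$ does not depend on $k\in V$, and $m_h(k)-m_h(h)\in N^\perp$.*

*Proof.* A vector $\nu$ belongs to $\ker\Gamma(k)$ exactly when, for almost every $\omega_t$, the function $j\mapsto\nu\cdot\Phi_j$ agrees with an element of $H$ on the labels of positive weight.

Call $a$ and $\tilde a$ adjacent if the open set $\{\chi_a\chi_{\tilde a}>0\}$ is nonempty. By (A1), every such nonempty set has positive measure, and the adjacency graph is connected.

Case U₀ is trivial.

In case U, let $\nu\in\ker\Gamma(k)$. For each $a$ there is a unique affine function $\ell_a$ with $\nu_j=\ell_a(\alpha^{(j)})$ for all labels belonging to $a$. Adjacent points have the same function, so all $\ell_a$ equal one function $\ell$. Conversely, every affine $\ell$ defines an element of the kernel. Since $\sum_jw_j\alpha^{(j)}=\alpha_t$, we have

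$$\nu\cdot m_h(k)=\ell\Big(\int\alpha_t(k,\omega_t)\,P_t(d\omega_t)\Big), \tag{5.1}$$

which is constant in $k$ by (M).

In cases L and L₀, a vector $\nu$ is a family of affine functions $\ell_j$, with $\nu\cdot\Phi_j=\ell_j(\alpha_t)$. In case L, membership in the kernel implies that $\ell_i(\alpha_t)=\ell_j(\alpha_t)$ on a set of positive measure whenever $i$ and $j$ belong to equal or adjacent points. By (A3) and connectedness, all $\ell_j$ equal one function $\ell$. Conversely, all such families lie in the kernel, and (5.1) applies again.

In case L₀, each $\ell_j(\alpha_t)$ must vanish on a set of positive measure. Hence $N=\{0\}$ by (A3). ∎

It follows that the pseudoinverse $\Gamma(k)^+$ is continuous in $k$. For $\tau$ in the affine hull of $m_h(V)$, put

$$g_\tau(k,\omega_t,j)=1+\tilde\Phi_j^\top\,\Gamma(k)^+\big(\tau-m_h(k)\big).$$

This function is continuous and equals 1 when $k=h$ and $\tau=m_h(h)$. Choose a small simplex $R_h$ that spans this affine hull and has $m_h(h)$ in its relative interior. Choose $S_h$ around $\rho_{t-1}(h)$. As $\Omega_t$ is compact, we can take $R_h$ and then $U_h\subset V$ so small that the three requirements of the induction hold and

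$$|g_\tau-1|\le\varepsilon \tag{5.2}$$

for all vertices $\tau$ of $R_h$, all $k\in U_h$, and all $\omega_t$ and $j$. This completes the induction.

For $k\in U_h$ the factors $g_\tau$ satisfy three identities:

$$\int\sum_jw_j\,g_\tau\,\Phi_j\,dP_t=\tau, \tag{5.3}$$

$$\sum_jw_j\,g_\tau\,u_j=\sum_jw_ju_j\quad\text{for all }u\in H, \tag{5.4}$$

$$\sum_\tau\gamma_\tau(k)\,g_\tau=1. \tag{5.5}$$

The first follows from Lemma 5.2, and the second from orthogonality of the residual. The third holds because $g_\tau$ is affine in $\tau$.

Moreover, $w_jg_\tau P_t(d\omega_t)$ is a probability on the pairs $(\omega_t,j)$. In case U₀ this is clear, since $g_\tau=1$. In the other cases some linear functional equals 1 on all $\Phi_j$. It then equals 1 on the affine hull of $m_h(V)$, and (5.3) applies.

We now generate noises $\omega_t$ and labels $j_t=(a_t,\sigma_t,\tau_t)$ successively according to

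$$\pi(d\omega,j_1,\dots,j_T)=\prod_{t=1}^T w_{j_t}(\omega^t)\,g_{\tau_{t-1}}(\omega^t,j_t)\,P_t(d\omega_t). \tag{5.6}$$

Here $g_{\tau_0}=1$, and the $t$-th factor uses the objects attached to $h=a^{t-1}=(a_1,\dots,a_{t-1})$. This is well defined, since positive weights imply $\omega^t\in U_{a^t}$ by induction.

The label sequences, with their marginal distribution $P'$ and natural filtration, form a finite tree. Its data are defined as follows. The components corresponding to $\rho_t$ equal $\sigma_t$. All other components equal the conditional means of the original components given $\mathcal F'$. We call this tree $\zeta'$.

**Lemma 5.3.** *Assume (A1)–(A3), and assume (M) in cases U and L. Then $\zeta'$ satisfies the relation stated in the table.*

*Proof.* Sum (5.6) over $\tau_1$, then over $\tau_2$, and so on. At each step, $\tau_t$ occurs only in the product $\gamma_{\tau_t}g_{\tau_t}$, whose sum is 1 by (5.5). The last label $\tau_T$ is trivial. The joint distribution of $(\omega,a,\sigma)$ is therefore

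$$P(d\omega)\prod_t\chi_{a_t}(\omega_t)\,\beta_{\sigma_t}(\omega^t).$$

Consequently $\pi$ is a coupling of $P$ and $P'$, and

$$\mathrm E(\sigma_t|\mathcal F)=\rho_t. \tag{5.7}$$

We record two further properties.

(a) In cases U₀, U, and L, we have $\sum_jw_jg_\tau=1$ pointwise, by (5.4) or because $g_\tau=1$. Given $\omega$ and $j^{t-1}$, the label $j_t$ thus has the probabilities $w_jg_{\tau_{t-1}}$, which depend on $\omega$ only through $\omega^t$. Hence $j^t$ and $\omega$ are conditionally independent given $\omega^t$.

(b) In cases U, L₀, and L, identity (5.3) shows that the distribution of $j_t$ given $(\omega^{t-1},j^{t-1})$ is specified by $\tau_{t-1}$. Iterating, we find that $\omega^t$ and $j^T$ are conditionally independent given $j^t$.

For the upper trees, (a) is (K1), and (b) is (K2) in case U. Condition (K3) follows from (5.7), and (K4) holds by definition. By (a), together with (5.4) in case U,

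$$\mathrm E(\alpha_t'|\mathcal F\vee\mathcal F'^{\,t-1})=\sum_jw_j\,g_{\tau_{t-1}}\,\alpha^{(j)}=\sum_jw_j\alpha^{(j)}=\alpha_t .$$

This is (K5).

For the lower trees the roles of the processes are exchanged. Now (b) is (K1), and (a) is (K2) in case L. Condition (K3) holds by definition, and (K4) follows from (5.7). By (b),

$$\mathrm E(\alpha_t|\mathcal F'\vee\mathcal F^{t-1})=\mathrm E(\alpha_t\,|\,j^t,\omega^{t-1})
=\frac{\int w_{j_t}\,g_{\tau_{t-1}}\,\alpha_t\,dP_t}{\int w_{j_t}\,g_{\tau_{t-1}}\,dP_t}.$$

By (5.3), numerator and denominator are entries of $\tau_{t-1}$. The quotient is thus $\mathcal F'$-measurable and equals $\mathrm E(\alpha_t|\mathcal F')=\alpha_t'$. This is (K5).

Lemma 3.1 completes the proof in all four cases. ∎

By (b), the data of these trees are adapted, with one possible exception. In case U₀ the cost parameter $\eta_t'$ may depend on the entire scenario. Example 7.4 shows that this cannot always be avoided.

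## 6 Convergence

The coupling (5.6) need not be bicausal in cases U₀ and L₀. We therefore compare each tree with a slightly reweighted one, for which policies can be transferred in both directions.

**Lemma 6.1.** *Each tree of Section 5 carries a probability $\hat P$ with*

$$(1-\varepsilon)^T\le dP'/d\hat P\le(1+\varepsilon)^T$$

*such that $P$ and $\hat P$ have a bicausal coupling under which $\|\zeta-\zeta'\|_\infty\le\varepsilon$.*

*Proof.* Draw $\omega$ from $P$. Given $\omega$ and $j^{t-1}$, choose $a_t$ with probability $\chi_{a_t}(\omega_t)$. Then draw $(\sigma_t,\tau_t)$ from $P'(\cdot\,|\,j^{t-1},a_t)$. Let $\hat P$ be the resulting distribution of the labels.

The label $j_t$ is generated without reference to future noise, and its distribution given $(\omega^{t-1},j^{t-1})$ depends only on $j^{t-1}$. As in (a) and (b) above, the coupling is bicausal.

By (5.2), the ratio of $P'(a_t|j^{t-1})$ to $\hat P(a_t|j^{t-1})=\int\chi_{a_t}dP_t$ lies in $[1-\varepsilon,1+\varepsilon]$. This proves the density bound.

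Finally, $\omega^t\in U_{a^t}$ almost surely. Each component of $\zeta'_t$ either comes from a vertex of $S_{a^t}$ or is an average of values taken on $U_{a^t}$. Hence it lies within $\varepsilon$ of the corresponding component of $\zeta_t$. ∎

Fix a model. Let $\varphi(u)$ be the optimal value of $\mathcal P(\zeta)$ when every right-hand side is replaced by $u\in\mathbb R$.

**Lemma 6.2.** *There are positive numbers $\theta=\theta(\varepsilon)$, tending to zero with $\varepsilon$, such that each tree of Section 5 satisfies*

$$\varphi(\theta)-\theta\le\inf\mathcal P(\zeta')\le\varphi(-\theta)+\theta .$$

*Proof.* All data lie almost surely in a fixed compact set. On its product with $X_1\times\dots\times X_T$, the cost and constraint functions are bounded and uniformly continuous. By the density bound of Lemma 6.1, replacing $P'$ by $\hat P$ changes their conditional expectations by $o(1)$, uniformly over policies and nodes.

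Under the coupling of Lemma 6.1, let $x'$ be a policy on the tree and put $x=\mathrm E(x'|\mathcal F)$. For fixed data the constraint functions are convex in the decisions. Therefore

$$f_t(x,\xi,B(x,\alpha))\le\mathrm E\big(f_t(x',\xi,B(x',\alpha))\big|\mathcal F\big)\le\mathrm E\big(f_t(x',\xi',B(x',\alpha'))\big|\mathcal F\big)+o(1).$$

The same estimate holds for the cost. Using (K2) as in Lemma 3.1, we see that the transfer increases the expected cost and the required right-hand sides by at most $o(1)$. This proves the first inequality. Since the coupling is bicausal, the same argument transfers policies from $\zeta$ to the tree and proves the second. ∎

We can now state the existence theorem. Call sequences of trees $\zeta^l_J$ and $\zeta^u_J$ *convergent* for a class of models if, as $J\to\infty$,

- $\inf\mathcal P(\zeta^l_J)\to\inf\mathcal P(\zeta)$ for every model of the class, and
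- $\inf\mathcal P(\zeta^u_J)\to\inf\mathcal P(\zeta)$ for every model of the class that is strictly feasible for $\zeta$.

**Theorem 6.3.** *Assume (A1)–(A3).*

*(i) There are trees $\zeta^l_J\preceq_0\zeta\preceq_0\zeta^u_J$ that are convergent for the class of standard models.*

*(ii) The following statements are equivalent:*

1. *some tree $\zeta^u$ satisfies $\zeta\preceq\zeta^u$;*
2. *some tree $\zeta^l$ satisfies $\zeta^l\preceq\zeta$;*
3. *$\mathrm E(\alpha_t|\mathcal F^{t-1})$ is deterministic for each $t\ge2$;*
4. *there are trees $\zeta^l_J\preceq\zeta\preceq\zeta^u_J$ that are convergent for the class of all models.*

*Proof.* Statement 4 implies statements 1 and 2, and each of these implies statement 3 by Lemma 5.1. For the remaining assertions, take the trees of Section 5 with $\varepsilon=1/(J+2)$. Use cases L₀ and U₀ for (i), and cases L and U for (ii). They are bounds by Lemma 5.3. In view of Lemma 6.2, it remains to examine $\varphi$ near zero.

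The function $\varphi$ is convex and nonincreasing. Suppose that $\lim_{u\downarrow0}\varphi(u)<\gamma$. For each $u>0$, the policies that cost at most $\gamma$ and are feasible with right-hand side $u$ form a nonempty, bounded, closed, convex subset of $L^2$. These sets are nested and weakly compact, so they have a common element. Hence $\varphi(0)\le\gamma$. Thus $\varphi(u)\to\varphi(0)$ as $u\downarrow0$, and the lower bounds converge.

Under strict feasibility, $\varphi$ is finite near zero and therefore continuous there. Hence the upper bounds converge as well. ∎

## 7 Examples

**Example 7.1 (The two orders differ).** Let $T=2$, omit $\eta$ and $\alpha$, and use natural filtrations. Let $\xi_1=\xi_2$ be a fair random sign. Put $\xi_2'=\xi_2$, and let $\xi_1'$ equal $2\xi_1$ with probability $3/4$ and $-2\xi_1$ otherwise. This coupling satisfies (K1) and (K3), so $\zeta\preceq_0\zeta'$.

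Now minimize $\mathrm Ex_1$ over $x_1\in[0,2]$ subject to $\mathrm E(\xi_2-x_1|\mathcal F^1)\le0$. The value is $1/2$ for $\zeta$ and $1/4$ for $\zeta'$. A single expected value constraint destroys the upper bound.

**Example 7.2 (Dependent returns).** Let the $\omega_t$ be independent and uniform on $[-1,1]$. Returns of the form $\alpha_t=\bar\alpha_t+v_t(\omega^{t-1})\,\omega_t$, with constant $\bar\alpha_t$ and continuous positive volatility $v_t$, satisfy (A1)–(A3) and (M). They admit convergent bounding trees for all models.

Consider instead $\alpha_2=\vartheta\omega_1+\omega_2$ and $\alpha_t=\vartheta\alpha_{t-1}+\omega_t$ for $t>2$, with $\vartheta\ne0$. These autoregressive returns admit convergent bounding trees for standard models, but no tree is an upper or a lower bound for all models. To exhibit a violating model, minimize $-\mathrm Ex_1$ over $x_1\in[0,1]$ subject to

$$\mathrm E\big((\alpha_2-b)x_1\big|\mathcal F^1\big)\le\delta,\qquad \mathrm E\big((a-\alpha_2)x_1\big|\mathcal F^1\big)\le\delta .$$

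As $\delta\downarrow0$, the value tends to minus the probability that $\mathrm E(\alpha_2|\mathcal F^1)\in[a,b]$. For any tree this conditional mean has finitely many atoms. Taking $a=b$ to be an atom violates the upper bound. Taking a nondegenerate subinterval of $[-|\vartheta|,|\vartheta|]$ without atoms violates the lower bound.

**Example 7.3 (Condition (A3) cannot be omitted).** Let $T=2$, and let $\omega_1$ and $\omega_2$ be independent and uniform on $[0,1]$ and $[-1,1]$. Put $\eta_2=\alpha_2=\omega_2(\cos\omega_1,\sin\omega_1)$. Then (A1), (A2), and (M) hold.

Suppose a tree satisfies $\zeta'\preceq_0\zeta$, and take the coupling from Theorem 3.3. By (K5), $\alpha_2'$ lies almost surely on the line spanned by $(\cos\omega_1,\sin\omega_1)$. Since it takes finitely many values, it vanishes. Then (K4) and (K5) give the contradiction

$$\tfrac13=\mathrm E(\eta_2\cdot\alpha_2)=\mathrm E(\eta_2'\cdot\alpha_2)=\mathrm E(\eta_2'\cdot\alpha_2')=0 .$$

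**Example 7.4 (Cost parameters of upper trees).** In the autoregressive example take $T=2$, $\vartheta=1$, and $\eta_1=\omega_1$. Suppose that $\zeta\preceq_0\zeta'$ and that $\eta_1'$ is $\mathcal F'^{\,1}$-measurable. Using (K5), (K4), (K5), (K1), and (K4) in turn, we obtain

$$\mathrm E\eta_1^2=\mathrm E(\eta_1\alpha_2)=\mathrm E(\eta_1\alpha_2')=\mathrm E(\eta_1'\alpha_2')=\mathrm E(\eta_1'\alpha_2)=\mathrm E(\eta_1'\eta_1)=\mathrm E(\eta_1')^2 .$$

Hence $\eta_1'=\eta_1$ almost surely, and $\zeta'$ cannot be a tree.

## 8 Conclusions

For the model classes considered here, the coupling method is complete. Every bound valid throughout a class has a coupling as its certificate, and every failure is witnessed by a strictly feasible linear model. Expected value constraints account exactly for the difference between causal and bicausal couplings.

Under (A1)–(A3), this settles the question on stochastic technology matrices raised in [9]. With almost sure constraints, convergent bounding trees exist for all such processes. With expected value constraints, they exist precisely when the past does not affect the conditional mean of the technology parameters.

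The negative statements concern trees that must serve a whole class of models, and a particular model may still admit bounds of its own. The positive statements rest on compactness and give no estimate of the number of scenarios. Condition (A3) also excludes random recourse matrices, which correspond to parameters $\alpha_t$ already known at stage $t-1$.
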